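# Halving Is No Worse Than Chance: A Short Proof for Selecting Multiple Bandit Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalyanakrishnan & Stone (2010) showed that their Halving algorithm finds $m$ nearly best arms of an $n$-armed bandit, with tolerance $\epsilon$ and confidence $1-\delta$, in $O(\frac{n}{\epsilon^2}\log\frac{m}{\delta})$ pulls. We give a simpler proof. The established argument lets the surviving arms deteriorate a little in every round and adds up the losses. Ours fixes the set of bad arms once and follows a single number, the fraction of survivors that are bad. This fraction is small in expectation when a top arm is first lost, and by symmetry its expectation never grows afterwards. The proof also shows that the algorithm's shrinking tolerances are unnecessary: without them, $\frac{4n}{\epsilon^2}\ln\frac{22m^2}{\delta}$ pulls suffice.

## 1. Introduction

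In the Explore-$m$ problem, a learner samples $n$ unknown distributions and must name $m$ of them whose means are at most $\epsilon$ below the $m$-th largest. Estimating every mean accurately takes on the order of $\frac{n}{\epsilon^2}\log\frac{n}{\delta}$ samples. The difficulty is to remove $n$ from the logarithm.

Even-Dar et al. (2006) did so for $m=1$ by median elimination. Kalyanakrishnan & Stone (2010, Theorem 3) did so for every $m$ with Halving, which repeatedly discards the empirically worse half of the arms. Both analyses divide $\epsilon$ among the rounds. In each round they redefine which arms are best and which are bad, bound the chance that a best arm is underestimated, and then, conditionally on no such underestimate, bound the number of bad arms that look too good.

This paper replaces that scheme with one recursion. Halving cannot fail unless it discards one of the top $m$ arms. When it first does so, every survivor has matched or outscored a top arm, which a bad arm rarely does. From then on no estimate needs to be accurate, because *keeping the empirically better half is no worse than keeping a random half*. The only outside result used is Hoeffding's inequality.

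Section 2 fixes notation. Section 3 proves the theorem, with the ties that Halving leaves unspecified broken at random. Section 4 covers all other tie-breaking rules and bounded rewards in a few further lines, and then reduces the sample counts. Section 5 compares the proof with earlier ones.

## 2. Problem Statement

There are $n$ arms. A pull of arm $a$ returns a Bernoulli reward with mean $p_a$, independently of all other pulls. For the analysis, number the arms so that $p_1\ge\dots\ge p_n$; equal means are allowed. Fix $1\le m<n$, $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and put

$$T=\{1,\dots,m\},\qquad \theta=p_m-\epsilon,\qquad B=\{b: p_b<\theta\}.$$

Arms in $T$ are *top* arms, arms in $B$ are *bad*, and arms outside $B$ are *good*. An algorithm is *$(\epsilon,m,\delta)$-optimal* if it returns $m$ distinct arms which, with probability at least $1-\delta$, are all good. Its *sample complexity* is its number of pulls. We write $\ln$ and $\log$ for logarithms to bases $e$ and $2$. As usual, a logarithm inside $O(\cdot)$ is read as at least $1$.

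Hoeffding's inequality (Hoeffding, 1963) states that if $Z$ is a sum of $N$ independent variables, each confined to an interval of length $1$, then $P(Z-E[Z]\ge x)\le e^{-2x^2/N}$ for $x\ge0$. Suppose that arms $a$ and $b$ are pulled $t$ times each, giving average rewards $\hat p_a$ and $\hat p_b$. Taking $Z=t(\hat p_b-\hat p_a)$ and $N=2t$, we get

$$P(\hat p_b\ge\hat p_a)\le e^{-t\eta^2}\qquad\text{whenever } p_a-p_b\ge\eta>0. \tag{1}$$

## 3. Algorithm and PAC Analysis

**HALVING:** Algorithm 1 runs for $L=\lceil\log\frac nm\rceil$ rounds, and pulls each remaining arm $t_l$ times in round $l$. The schedule of Kalyanakrishnan & Stone (2010) is

$$t_l=\left\lceil\frac{2}{\epsilon_l^2}\ln\frac{3m}{\delta_l}\right\rceil,\qquad\text{where }\ \epsilon_l=\frac\epsilon4\left(\frac34\right)^{l-1},\quad \delta_l=\frac{\delta}{2^l}. \tag{2}$$

> **Algorithm 1** Halving
>
> 1. Set $R_1\leftarrow\{1,\dots,n\}$.
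> 2. For $l=1,\dots,L$:
>    - Pull each $a\in R_l$ afresh $t_l$ times, and call the average reward $\hat p_a$.
>    - Rank $R_l$ by decreasing $\hat p_a$, breaking ties by a fresh, uniformly random order.
>    - Let $R_{l+1}$ consist of the first $\max(\lceil |R_l|/2\rceil,m)$ arms.
> 3. Return $R_{L+1}$.

Since $n/2^{L}\le m<n/2^{L-1}$, we have $|R_l|=\lceil n/2^{l-1}\rceil\le 2n/2^{l-1}$ for $l\le L$, and $|R_{L+1}|=m$.

**Theorem 1.** *For any positive integers $t_1,\dots,t_L$,*

$$P(\text{Halving returns a bad arm})\le 2m^2\sum_{l=1}^{L}e^{-t_l\epsilon^2}. \tag{3}$$

*With schedule (2), Halving is $(\epsilon,m,\delta)$-optimal and makes $O(\frac{n}{\epsilon^2}\log\frac m\delta)$ pulls on every run.*

*Proof.* Let $X_l=0$ if $T\subseteq R_l$. Otherwise let $X_l=|B\cap R_l|/|R_l|$, the fraction of remaining arms that are bad. We claim that

$$E[X_{l+1}\mid R_l]\le X_l+2m\,e^{-t_l\epsilon^2}. \tag{4}$$

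*Case 1: $T\subseteq R_l$.* If $X_{l+1}\ne0$, then some $a\in T$ is discarded in round $l$, and every survivor $b$ has $\hat p_b\ge\hat p_a$. So $|R_{l+1}|X_{l+1}$ never exceeds the number of pairs $(a,b)\in T\times(B\cap R_l)$ with $\hat p_b\ge\hat p_a$. By (1),

$$E[X_{l+1}\mid R_l]\le\frac{m|R_l|}{|R_{l+1}|}\,e^{-t_l\epsilon^2}\le 2m\,e^{-t_l\epsilon^2}.$$

*Case 2: $T\not\subseteq R_l$.* Generate each reward of arm $a$ in this round as $\mathbf 1[U<p_a]$, with its own uniform $U\in[0,1]$. Now replace every mean by $\theta$, keeping the $U$'s and the tie-breaking order. Rewards of bad arms can only rise and those of good arms can only fall. Thus no good arm overtakes a bad one, and the number of bad survivors does not decrease. After the replacement the arms are identical, so the survivors form a uniformly random subset of $R_l$ of the prescribed size, whose expected bad fraction is $X_l$. Hence $E[X_{l+1}\mid R_l]\le X_l$, and (4) is proved.

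If the $m$ returned arms include a bad one, then they omit a top arm and $mX_{L+1}\ge1$. The probability of this is at most $mE[X_{L+1}]$. Since $X_1=0$, taking expectations in (4) and summing gives (3).

Under schedule (2) we have $\epsilon_l\le\epsilon$, so the right side of (3) is at most $2m^2\sum_l(\frac{\delta_l}{3m})^2<\delta$. Also $t_l\le\frac{4}{\epsilon_l^2}\ln\frac{3m2^l}{\delta}\le\frac{4l}{\epsilon_l^2}\ln\frac{6m}{\delta}$, so the number of pulls is

$$\sum_{l=1}^L|R_l|\,t_l\le\frac{128\,n}{\epsilon^2}\ln\frac{6m}{\delta}\,\sum_{l\ge1}l\left(\frac89\right)^{l-1}=O\!\left(\frac n{\epsilon^2}\log\frac m\delta\right).\qquad\square$$

## 4. Ties, Rewards and Sample Counts

**ARBITRARY TIES:** Case 2 uses Bernoulli rewards and random tie-breaking. The original statement allows any tie-breaking rule, and its authors remark that it extends to bounded rewards. Case 1 uses neither assumption. Under schedule (2) it yields this general form by itself, if we apply it in every round and add up the losses as in the original analysis.

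**Theorem 2.** *With schedule (2), Halving is $(\epsilon,m,\delta)$-optimal, with the same number of pulls, for every tie-breaking rule and all reward distributions on $[0,1]$.*

*Proof.* Let $\mu_l$ be the $m$-th largest mean in $R_l$, and condition on the history before round $l$. Let $T'$ consist of $m$ arms of $R_l$ with the largest means, and let $B'=\{b:p_b<\mu_l-\epsilon_l\}$. Define $Y$ in the same way as $X_{l+1}$, with $T',B'$ in place of $T,B$. Case 1 gives $E[Y]\le2m\,e^{-t_l\epsilon_l^2}\le\delta_l/m$.

If $\mu_{l+1}<\mu_l-\epsilon_l$, then at most $m-1$ survivors lie outside $B'$. In that event $T'\not\subseteq R_{l+1}$ and $Y\ge1-\frac{m-1}{|R_{l+1}|}\ge\frac1m$, so the event has probability at most $\delta_l$. Since $\sum_l\delta_l<\delta$ and $\sum_l\epsilon_l<\epsilon$, we have $\mu_{L+1}\ge p_m-\epsilon$ with probability at least $1-\delta$. The number of pulls depends on neither the rewards nor the ties. $\square$

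**FIXED TOLERANCE:** We return to the setting of Section 3. Every term of (3) contains the full tolerance $\epsilon$, so the algorithm can do without the sequence $(\epsilon_l)$.

**Theorem 3.** *With $t_l=\lceil\frac1{\epsilon^2}\ln\frac{2^{l+1}m^2}{\delta}\rceil$, Algorithm 1 is $(\epsilon,m,\delta)$-optimal and makes at most $\frac{4n}{\epsilon^2}\ln\frac{22m^2}{\delta}$ pulls.*

*Proof.* The right side of (3) is at most $\sum_l\delta/2^l<\delta$. Since $\epsilon\le1$, we have $t_l\le\frac1{\epsilon^2}(\ln\frac{2em^2}{\delta}+l\ln2)$. Using $\sum_{l\ge1}2^{1-l}=2$ and $\sum_{l\ge1}l\,2^{1-l}=4$, we obtain

$$\sum_{l=1}^L|R_l|\,t_l\le\frac{2n}{\epsilon^2}\left(2\ln\frac{2em^2}{\delta}+4\ln2\right)=\frac{4n}{\epsilon^2}\ln\frac{8em^2}{\delta},$$

and $8e<22$. $\square$

The first round of schedule (2) alone takes at least $\frac{32n}{\epsilon^2}\ln\frac{6m}{\delta}$ pulls, which is more than four times this total. Theorem 3 extends to rewards in $[0,1]$ if each reward $x$ is replaced by a coin toss of bias $x$, a standard device (see, e.g., Agrawal & Goyal, 2012).

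## 5. Related Work and Discussion

The algorithm, schedule (2) and the PAC guarantee are due to Kalyanakrishnan & Stone (2010), and Kalyanakrishnan et al. (2012) later proved a matching lower bound. The 2010 proof is the shortest earlier one that we know. It uses a moving benchmark, two failure events per round, a conditional Markov bound, and a counting step that ties those events to a drop in the benchmark. For the number of pulls it refers to a calculation of Even-Dar et al. (2006), which our last display in Theorem 1 carries out. The proof of (3) has a fixed benchmark and no intermediate failure events, and it is independent of the schedule. Theorem 2 keeps the moving benchmark, but replaces the work within each round by one expectation.

Other routes to this rate involve more machinery. Ren et al. (2020), working with pairwise comparisons, run a tournament among groups of up to $2m$ items, with a noisy quickselect inside each group and shrinking tolerances across rounds. Jin et al. (2021) give a streaming algorithm with randomized margins and tests of doubling length. Both papers bound the expected number of samples, whereas the bounds here hold on every run. For $m=1$, shrinking tolerances still appear in recent self-contained treatments of median elimination (Yao et al., 2026, Lemma A.2).

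Each ingredient of our proof has precedents. Case 1 adapts the analysis of Sequential Halving by Karnin et al. (2013), who count the arms that outscore the best one using a pairwise Hoeffding bound. Zhao et al. (2023) prove error bounds for that algorithm which, like (3), hold for every $\epsilon$ at once. The coupling in Case 2 is standard, and the principle that better populations are more likely to be selected is classical (Gupta, 1965).

Closest in spirit is the work of Hassidim et al. (2020) on $m=1$. They also keep the tolerance fixed during elimination, and argue that either the best arm survives or good arms are plentiful enough for a random subset to contain one. To exploit this they add a random reserve of arms and a final selection stage. They obtain $\frac{18n}{\epsilon^2}\ln\frac1\delta$ pulls for $\delta\le0.05$. In that range Theorem 3 gives the constant $8.2$ in place of $18$, although their constants as $n\to\infty$ are smaller than ours.

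What appears to be new is recursion (4). Halving already does at least as well as random selection, so a single comparison with a top arm, made in the round in which that arm is lost, protects the rest of the run.

## References

Agrawal, S. and Goyal, N. Analysis of Thompson sampling for the multi-armed bandit problem. In *Proc. COLT*, 2012.

Even-Dar, E., Mannor, S., and Mansour, Y. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

Gupta, S. S. On some multiple decision (selection and ranking) rules. *Technometrics*, 7(2):225–245, 1965.

Hassidim, A., Kupfer, R., and Singer, Y. An optimal elimination algorithm for learning a best arm. In *Proc. NeurIPS*, 2020. arXiv:2006.11647.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

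Jin, T., Huang, K., Tang, J., and Xiao, X. Optimal streaming algorithms for multi-armed bandits. In *Proc. ICML*, 2021. Corrected version: arXiv:2410.17835.

Kalyanakrishnan, S. and Stone, P. Efficient selection of multiple bandit arms: Theory and practice. In *Proc. ICML*, pp. 511–518, 2010.

Kalyanakrishnan, S., Tewari, A., Auer, P., and Stone, P. PAC subset selection in stochastic multi-armed bandits. In *Proc. ICML*, pp. 655–662, 2012.

Karnin, Z., Koren, T., and Somekh, O. Almost optimal exploration in multi-armed bandits. In *Proc. ICML*, 2013.

Ren, W., Liu, J., and Shroff, N. B. The sample complexity of best-$k$ items selection from pairwise comparisons. In *Proc. ICML*, 2020. arXiv:2007.03133.

Yao, J., Zhao, J., and Zhou, X. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703, 2026.

Zhao, Y., Stephens, C. J., Szepesvári, C., and Jun, K.-S. Revisiting simple regret: Fast rates for returning a good arm. In *Proc. ICML*, 2023. arXiv:2210.16913.
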